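\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cond}{Condition}
\theoremstyle{remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}{Example}
\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Si}{\mathbb{S}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\binfty}{{\bm{\infty}}}
\newcommand{\minid}{\operatorname{min-id}}

\title{Posteriors of infinitely divisible survival priors:\\
general form, converse and inconsistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
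This article determines the range of validity of Br\"uck's factorization of the
posterior of an infinitely divisible prior for multivariate survival functions.
The factorization is proved, with identified factors and without continuity or
density assumptions, for every random survival function that is a deterministic
survival function times a Poisson product of survival functions. Observations
may be censored, grouped or infinite-dimensional. For priors on exponent
measures the factors are always minimum-infinitely divisible, which answers a
question of Br\"uck. Conversely, among priors with a positive mean survival
function, the form of the posterior given one censored observation characterizes
our class. Finally, we study the multivariate neutral-to-the-right prior in large
samples. Under mild conditions on the density of its atom locations, the
posterior is inconsistent in every dimension $d\geq2$, for every homogeneous jump
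intensity of infinite mass, at every law with continuous margins whose copula has
full support. For power-law intensities we compute its limit. Along the way, all
exchangeable minimum-infinitely divisible sequences of random vectors are
described.

\medskip\noindent
\emph{MSC2020:} Primary 62G05; secondary 62G20, 60G57.

\noindent
\emph{Keywords:} Bayesian nonparametrics, censoring, exchangeable sequences,
min-id distribution, posterior consistency.
\end{abstract}

\section{Introduction}

Neutral-to-the-right (NTR) priors \cite{doksum} generalize the Dirichlet process
\cite{ferguson} on the real line. They owe their place in survival analysis to
the way in which they are updated. Given a censored sample, the cumulative hazard
splits into two independent parts: a tilted version of the prior, which records
survival, and finitely many jumps, which record failures \cite{fp,hjort}.

Br\"uck \cite{brueck} has carried this structure over to random vectors. An
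exponent measure is a measure $\eta$ on $(-\infty,\infty]^d\setminus\{\binfty\}$
that is finite on the sets $\{y\not>x\}$, $x\in\R^d$, where $y>x$ is meant
componentwise. It defines a minimum-infinitely divisible (min-id) law
$\minid(\eta)$ with survival function $\exp(-\eta(y\not>x))$. If $\mu$ is an
infinitely divisible random exponent measure (IDEM), then $\minid(\mu)$ is called
an IDEM prior. Kernel mixtures of hazards and many hierarchical models are of
this type, and a completely random $\mu$ gives the multivariate NTR (mNTR) prior.
The main result of \cite{brueck}, Theorem 4.4, writes the posterior random
survival function as
\begin{equation}\label{eq:intro}
 \exp\big(-\bar\mu_n(y\not>x)\big)\prod_{l=1}^L S^{(n,l)}(x).
\end{equation}
Here $\bar\mu_n$ is an IDEM with a tilted L\'evy measure, independent of the
product, and the factors are indexed by a random partition of the observed
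coordinates. The theorem is for uncensored, real-valued vectors whose prior
predictive margins are continuous. The factors $S^{(n,l)}$ are obtained through
de Finetti's theorem, and it is left open whether they are min-id. This is shown
for $d=1$, under a density condition, and for mNTR priors
\cite[Corollary 4.5, Theorems 5.5 and 11.1]{brueck}. The extension to observed
stochastic processes is posed as a further problem in \cite[Section 16]{brueck}.

We strengthen this theorem in three directions. First, we remove its hypotheses.
Theorem \ref{thm:main} gives the posterior of every random survival function
\[
 S_{P_0}(x)\prod_k S_{Q_k}(x),
\]
where $P_0$ is an arbitrary law and the $Q_k$ are the atoms of a Poisson random
measure (PRM) of arbitrary laws. We call these Poisson minimum priors. Fixed
atoms, censoring, grouping and countably many coordinates are allowed. The
partition has to be replaced by a cover with repetitions, whose law we compute.
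For an IDEM prior all factors are min-id.

Second, we prove a converse. Among all priors with a positive mean survival
function, the Poisson minimum priors are characterized by the posterior given one
right-censored observation (Theorem \ref{thm:converse}). In particular, a prior on
exponent measures with continuous predictive margins has an independent
factorization of this posterior if and only if it is infinitely divisible.

Third, we evaluate the representation in large samples for the mNTR prior. The
random partition degenerates, and it does so in a way that makes the posterior
inconsistent for $d\geq2$ (Theorem \ref{thm:ntr}). For example, take a gamma
random measure and data with independent components. The posterior of a marginal
survival function $1-F_i$ then concentrates at
\[
 \exp\big(-\mathrm{Li}_d(F_i)\big),\qquad \mathrm{Li}_d(u)=\sum_{m\geq1}u^m/m^d,
\]
an expression that equals $1-F_i$ only for $d=1$.

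The closest earlier work besides \cite{brueck} is that of Dombry and Eyi-Minko
\cite{dem}. Building on \cite{ws}, they derive the conditional laws of max-id
processes with continuous margins from the Mecke equation, and we follow their
method in proving Theorem \ref{thm:main}. The conditional Poisson property of the
non-extremal atoms is known \cite{dem12,dem} and is an instance of the spatial
Markov property \cite{lm}; we include its short proof. Poisson calculus as a route
to posteriors is due to James \cite{james}. Our converse is a relative of the
description of infinitely divisible random measures by their Palm distributions,
see \cite[Theorem 6.17]{kallenberg} and \cite{er}. For $d=1$, Kim and Lee
\cite{kl} show that Dirichlet, beta and gamma process priors are consistent and
that some other NTR priors are not. Pruitt's inconsistent bivariate Dirichlet
posterior, see \cite{ghmr}, is caused by censoring. In Theorem \ref{thm:ntr} the
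data are complete.

Section \ref{sec:prior} defines Poisson minimum priors and relates them to
exchangeable min-id sequences. Section \ref{sec:post} contains the posterior and
the converse, and Section \ref{sec:ntr} treats the mNTR prior. The proofs are
collected in Section \ref{sec:proofs}, and Section \ref{sec:disc} concludes.

\section{Exchangeable min-id sequences and Poisson minimum priors}\label{sec:prior}

Let $T$ be a finite or countable set and $E=(-\infty,\infty]^T$. The choice
$T=\{1,\ldots,d\}$ gives random vectors. A continuous stochastic process on a
separable metric space is covered by taking for $T$ a countable dense subset. Let
$\PP$ be the space of Borel probability measures on $E$ and
$\PP'=\PP\setminus\{\delta_\binfty\}$. Let $\X$ be the set of all
$x\in[-\infty,\infty)^T$ with finitely many finite entries. The survival function
of $Q\in\PP$ is $S_Q(x)=Q(y>x)$, $x\in\X$. We write $Q\wedge Q'$ for the law of
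the componentwise minimum of independent draws from $Q$ and $Q'$, so that
$S_{Q\wedge Q'}=S_QS_{Q'}$. A law is min-id if $S_Q^{1/m}$ is a survival function
for every $m\in\N$.

\begin{defn}[Poisson minimum prior]
Let $P_0\in\PP$, and let $\sum_k\delta_{Q_k}$ be a PRM on $\PP'$ whose intensity
$\nu$ satisfies
\begin{equation}\label{eq:int}
 \int\big(1-S_Q(x)\big)\,\nu(\rmd Q)<\infty\qquad\text{for all }x\in\X.
\end{equation}
A random probability measure distributed as $P=P_0\wedge\bigwedge_kQ_k$ is called
a Poisson minimum (PM) prior with characteristics $(P_0,\nu)$.
\end{defn}

By \eqref{eq:int}, $\nu$ is $\sigma$-finite and almost surely
$\sum_kQ_k(y_t\leq c)<\infty$ for all $t\in T$ and $c\in\R$. Among independent
draws from the $Q_k$, only finitely many therefore have their $t$-th entry below
$c$. Their infimum lies in $E$ and each of its finite entries is attained. Hence
$P$ is well defined, and $S_P=S_{P_0}\prod_kS_{Q_k}$.

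\begin{ex}[IDEM priors]\label{ex:idem}
Every IDEM is distributed as $\alpha+\sum_k\eta_k$, where $\alpha$ is
deterministic and the $\eta_k$ are the atoms of a PRM whose intensity is the
L\'evy measure \cite[Theorem 3.20]{kallenberg}. So an IDEM prior is a PM prior
with $P_0=\minid(\alpha)$ and $Q_k=\minid(\eta_k)$. We identify $\eta$ with
$\minid(\eta)$ and write $(\alpha,\nu)$ for the characteristics. Unlike
\cite{brueck}, we do not require the observations to be real-valued.
\end{ex}

PM priors are not confined to min-id laws. If $\nu$ is any probability measure on
$\PP'$ and $P_0=\delta_\binfty$, then the law of $P$ is at least $e^{-1}\nu$.

We call a random probability measure $P$ \emph{standardized} if $\e S_P(x)>0$ for
all $x\in\X$. Every prior on exponent measures is standardized. The property is
used only in the next theorem and in Theorem \ref{thm:converse}.

\begin{thm}\label{thm:class}
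Let $P$ be a standardized random probability measure on $E$, and let
$X_1,X_2,\ldots$ be conditionally i.i.d.\ with law $P$.
\begin{enumerate}
\item[$(i)$] The sequence $(X_j)_{j\in\N}$ is min-id if and only if $P$ is a PM
prior whose $P_0$ is min-id.
\item[$(ii)$] For finite $T$, $P$ is an IDEM prior if and only if it is a PM prior
and almost surely $P=\minid(\mu)$ for some exponent measure $\mu$.
\end{enumerate}
The characteristics of a standardized PM prior are unique.
\end{thm}

For $|T|=1$, part $(i)$ is the main result of \cite{bms}. For vectors, Theorem 2.11 of
\cite{brueck} covers the sequences for which $\nu$, too, is
concentrated on min-id laws.

\section{Posterior distribution of Poisson minimum priors}\label{sec:post}

\subsection{Coarsened observations and their hitting scenarios}

Let $P$ be a PM prior and let $X_1,\ldots,X_n$ be conditionally i.i.d.\ with law
$P$. Fix a set $\Si\subset T\times\{1,\ldots,n\}$ of \emph{sites} together with an
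enumeration. For $s=(t,j)$ let $X_s=X_{t,j}$ be the $t$-th entry of $X_j$. We
observe
\[
 W=\big(g_s(X_s)\big)_{s\in\Si},
\]
where each $g_s:(-\infty,\infty]\to(-\infty,\infty]$ is non-decreasing and
$g_s(y)\to\infty$ as $y\to\infty$. The identity gives an exact observation. Right
censoring at $c$ corresponds to $g_s(y)=y$ for $y\leq c$ and $g_s(y)=\infty$
otherwise, left censoring to $\max\{y,c\}$, and grouping or interval censoring to
a step function. Independent random censoring is handled by conditioning on the
$g_s$.

Let $Q^g$ be the law of $W$ when the sample is i.i.d.\ from $Q$, and put
\[
 \Lambda(\rmd Q,\rmd y)=\nu(\rmd Q)\,Q^g(\rmd y).
\]
Then $\Lambda(y_s\leq c)<\infty$ for all $s\in\Si$ and $c\in\R$. Let
$N=\sum_k\delta_{(Q_k,y_k)}$ be a PRM with intensity $\Lambda$, and let
$V\sim P_0^g$ be independent of $N$. Non-decreasing maps commute with attained
minima, so we may and do realize the pair $(P,W)$ as
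\[
 P=P_0\wedge\bigwedge_kQ_k,\qquad W=\min\Big\{V,\inf_ky_k\Big\}.
\]

A vector $y$ \emph{hits} the site $s$ if $y_s=W_s<\infty$. An atom of $N$ is
\emph{extremal} if its vector hits some site. Each site is hit by finitely many
atoms. We can therefore list the extremal atoms as $(Q^{(l)},y^{(l)})$,
$1\leq l\leq L$, with $0\leq L\leq\infty$, in the order of the first site that
they hit. Atoms with the same first site are put in uniformly random order.

\begin{defn}
The hitting scenario is the list $\Theta=(B_0,B_1,B_2,\ldots)$, where $B_0$ is the
set of sites hit by $V$ and $B_l$, $1\leq l\leq L$, is the set of sites hit by
$y^{(l)}$.
\end{defn}

In contrast to \cite{brueck,dem}, these sets may overlap or coincide, and $\Si$
may be infinite. For $B\subset\Si$ and $w\in(-\infty,\infty]^\Si$ define
\[
 C_B(w)=\big\{y:\ y_s=w_s<\infty\text{ for }s\in B;\ \
 y_s>w_s\text{ or }y_s=\infty\text{ for }s\notin B\big\}.
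\]

For finite $\Si$, the law of $\Theta$ is described by the following objects. Let
$D_s=\{c\in\R:\Lambda(y_s=c)>0\}$, a countable set, and call the sites in
$G(w)=\{s:w_s\in\R\setminus D_s\}$ \emph{generic}. A finite list
$\theta=(B_0,\ldots,B_\ell)$ is \emph{admissible} for $w$ if $B_1,\ldots,B_\ell$
are non-empty and ordered by their first sites,
$B_0\cup\dots\cup B_\ell=\{s:w_s<\infty\}$, and every generic site lies in exactly
one $B_l$. Put $\theta!=\prod_sn_s!$, where $n_s$ is the number of $l\geq1$ for
which $s$ is the first site of $B_l$.

For $\emptyset\neq A\subset\Si$ let $\lambda_A$ be the image under
$(Q,y)\mapsto y_A$ of the restriction of $\Lambda$ to $\{y_A\in\R^A\}$. It is
$\sigma$-finite, so this restriction disintegrates as
$\int K_A(v,\cdot)\lambda_A(\rmd v)$, with probability measures $K_A(v,\cdot)$
carried by $\{y_A=v\}$. Let $\lambda_\emptyset$ be a unit mass and
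$K_\emptyset=\Lambda$. Define $\lambda^0_A$ and $K^0_A$ in the same way from
$P_0^g$. With $G=G(w)$, set
\[
 \kappa_B(w,\rmd Q)=K_{B\cap G}\big(w_{B\cap G},\rmd Q\times C_B(w)\big),\qquad
 \kappa^0_B(w)=K^0_{B\cap G}\big(w_{B\cap G},C_B(w)\big).
\]
For $B\neq\emptyset$ the total mass $\|\kappa_B(w)\|$ is finite. Finally, for
fixed $G$, the admissible lists produce only finitely many product measures
\begin{equation}\label{eq:prod}
 \lambda^0_{B_0\cap G}\otimes\lambda_{B_1\cap G}\otimes\dots\otimes
 \lambda_{B_\ell\cap G}\quad\text{on }\R^G.
\end{equation}
Choose a $\sigma$-finite measure $\varrho_G$ that dominates them, for instance
their sum, and let $f_\theta(w)$ be the $\varrho_G$-density of \eqref{eq:prod} at
$w_G$.

\subsection{The posterior without regularity conditions}

\begin{thm}[Posterior of a PM prior]\label{thm:main}
Let $P$ be any PM prior, with characteristics $(P_0,\nu)$, and let $W$ be as
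above. Then
\[
 P=\bar P\wedge\bigwedge_{l=1}^LQ^{(l)},
\]
and the following statements hold.
\begin{enumerate}
\item[$(i)$] Given $W$, $\bar P$ is independent of $(\Theta,(Q^{(l)})_l)$ and is a
PM prior with characteristics $(P_0,\bar\nu)$, where
$\bar\nu(\rmd Q)=Q^g(C_\emptyset(W))\,\nu(\rmd Q)$.
\item[$(ii)$] Given $(W,\Theta)$, the $Q^{(l)}$ are independent. If $\nu$ is
concentrated on a Borel set, then almost surely all $Q^{(l)}$ belong to this set.
\item[$(iii)$] Let $\Si$ be finite. Then $L<\infty$ and, for almost every $w$, the
law of $\Theta$ given $W=w$ is carried by the admissible lists
$\theta=(B_0,\ldots,B_\ell)$, with
\begin{equation}\label{eq:tau}
 \p(\Theta=\theta\mid W=w)\ \propto\ \frac{f_\theta(w)}{\theta!}\,
 \kappa^0_{B_0}(w)\prod_{l=1}^\ell\|\kappa_{B_l}(w)\|.
\end{equation}
Given $W=w$ and $\Theta=\theta$, the law of $Q^{(l)}$ is
$\kappa_{B_l}(w,\cdot)/\|\kappa_{B_l}(w)\|$.
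\item[$(iv)$] Let $\Si$ be infinite, and let $W^m$ and $\Theta^m$ be the
observation and the hitting scenario of its first $m$ sites. For bounded
measurable $f$, almost surely $\e[f(P)\mid W^m]\to\e[f(P)\mid W]$ and, on
$\{L\geq l\}$,
$\e[f(Q^{(l)})\mid W^m,\Theta^m]\to\e[f(Q^{(l)})\mid W,\Theta]$.
\end{enumerate}
\end{thm}

For exactly observed real-valued vectors,
$\bar\nu(\rmd Q)=\prod_jS_Q(X_j)\nu(\rmd Q)$, which is the tilted L\'evy measure
in \eqref{eq:intro}. Under right censoring, $X_j$ is replaced by its minimum with
the vector of censoring times. For IDEM priors we obtain the posterior of the
exponent measure itself.

\begin{cor}[Posterior of an IDEM prior]\label{cor:idem}
Let $\mu$ be any IDEM with characteristics $(\alpha,\nu)$. Given $W$,
\[
 \mu\sim\bar\mu+\eta^{(1)}+\dots+\eta^{(L)},
\]
where $\bar\mu$ is an IDEM with characteristics $(\alpha,\bar\nu)$ that is
independent of the remaining terms, and the $\eta^{(l)}$ are random exponent
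measures whose joint law is given by Theorem \ref{thm:main}$(ii)$ and $(iii)$.
Moreover, in the setting of \cite[Theorem 4.4]{brueck}, every factor $S^{(n,l)}$
in \eqref{eq:intro} is almost surely min-id.
\end{cor}

\begin{ex}[Partitions do not suffice]
Let $|T|=n=1$, $P_0=\delta_\infty$ and $\nu=c\,\delta_Q$ with
$Q=p\delta_0+(1-p)\delta_\infty$, and suppose that $X_1=0$ is observed. The only
site is not generic, and \eqref{eq:tau} gives
$\p(L=\ell\mid X_1=0)\propto(cp)^\ell/\ell!$ for all $\ell\geq1$. A single
observation thus produces an unbounded number of factors.
\end{ex}

\subsection{A converse}

Now let $P$ be an arbitrary standardized prior and let $X$ be one draw from $P$.
For $x\in\X$, a coordinate $t$ with $x_t=-\infty$ and $c\in\R$, let $x^c$ be $x$
with its $t$-th entry replaced by $c$. We compare two observations, in both of
which the coordinates other than $t$ are censored at $x$. In the first,
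coordinate $t$ fails at time $c$. In the second it is censored at $c$. Put
\[
 z(c)=\log\p(X>x,\,X_t\geq c)-\log\p(X>x^c).
\]
This is zero for all $c$ if $X_t$ has no atom in $\R$.

\begin{thm}[Characterization by the posterior]\label{thm:converse}
A standardized random probability measure $P$ is a PM prior if and only if, for
all $x,t$ as above and $\p(X>x,X_t\in\rmd c)$-almost every $c\in\R$,
\begin{equation}\label{eq:fact}
 \big(P\mid X>x,\,X_t=c\big)\ \sim\ P'\wedge Q_1\wedge\dots\wedge Q_{L'}.
\end{equation}
Here $P',L',Q_1,Q_2,\ldots$ are independent, $P'\sim(P\mid X>x^c)$, the $Q_l$ have
some common law on $\PP$ that may depend on $(x,t,c)$, and $L'$ is Poisson with
parameter $z(c)$ conditioned to be positive, with $L'=1$ if $z(c)=0$.
\end{thm}

If the predictive margins are continuous, \eqref{eq:fact} only asks that a failure
multiplies the survival function by \emph{some} independent random survival
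function. By Theorem \ref{thm:class}$(ii)$, the only priors on exponent measures
with this property are then the IDEM priors. At fixed atoms the Poisson number of
factors cannot be dispensed with.

\begin{ex}[An independent factor is not enough at an atom]
Fix $q\in(0,1)$ and let $Y$ be a sum of independent Bernoulli variables with means
$q^k/(1+q^k)$, $k\geq0$. Put $P=(1-q^Y)\delta_0+q^Y\delta_\infty$. The moments
$a_r=\e q^{rY}=\prod_{k<r}(1+q^k)^{-1}$ satisfy $a_1=1/2$ and
$a_r-a_{r+1}=q^ra_{r+1}$. Hence
\[
 \e[q^{rY}\mid X=0]=\frac{a_r-a_{r+1}}{1-a_1}=q^r\,\e[q^{rY}\mid X>0].
\]
So a failure contributes the deterministic factor $(1-q)\delta_0+q\delta_\infty$.
However, $\p(Y=0)>0$ and the variance of $Y$ is smaller than its mean. Thus $Y$ is
not compound Poisson, $-\log S_P(0)$ is not infinitely divisible, and $P$ is not a
PM prior.
\end{ex}

\section{The multivariate NTR prior in large samples}\label{sec:ntr}

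Let $T=\{1,\ldots,d\}$ with $d\geq2$. In each coordinate, $\rmd b_i$ denotes
Lebesgue measure plus a unit mass at $\infty$. Let $\rho\neq0$ be a measure on
$(0,1)$ with $\int p\,\rho(\rmd p)<\infty$. Let $h\geq0$ be a measurable function
on $E$ with $h(\binfty)=0$ and $\int_{b\not>x}h(b)\rmd b<\infty$ for all $x\in\X$.
We consider the prior $P=\minid(\mu)$ with
\begin{equation}\label{eq:ntr}
 \mu=\sum_k-\log(1-p_k)\,\delta_{b_k},\qquad\text{that is,}\qquad
 S_P(x)=\prod_{k:\,b_k\not>x}(1-p_k),
\end{equation}
where the $(p_k,b_k)$ are the atoms of a PRM with intensity
$\rho(\rmd p)h(b)\rmd b$. This is the PM prior with $P_0=\delta_\binfty$ and
$Q_k=p_k\delta_{b_k}+(1-p_k)\delta_\binfty$. It is the homogeneous case of the mNTR
prior of \cite[Section 11]{brueck}, except that we also allow atoms with infinite
entries.

The data $X_1,X_2,\ldots$ are now exactly observed and i.i.d.\ from a law $P_*$ on
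$\R^d$, with distribution function $F$ and margins $F_i$. Let $\xi\sim P_*$. For
$\emptyset\neq I\subset T$ and $b_I\in\R^I$ put
$h_I(b_I)=\int h(b)\rmd b_{T\setminus I}$.

\begin{cond}\label{cond}
The $F_i$ are continuous and $\e\log^-h(\xi)<\infty$. There is a measurable
$\gamma:\R\to[1,\infty)$ with $\e\log\gamma(\xi_i)<\infty$ for all $i$ and
$h_I(b_I)\leq\prod_{i\in I}\gamma(b_i)$ for all $I$ and $b_I$.
\end{cond}

For instance, let $h(b)=\exp(\min_ib_i-\max_ib_i)$ on $(0,\infty)^d$ and $h=0$
elsewhere. All $h_I$ are bounded, and Condition \ref{cond} holds for every $P_*$ on
$(0,\infty)^d$ with continuous margins and a finite mean.

\subsection{The posterior given a sample without ties}

Almost surely no margin of the sample contains a tie. Let us specialize Theorem
\ref{thm:main} to such samples. A \emph{block} is a non-empty set $B$ of sites
with at most one site in each margin. Let $I(B)$ be the set of its margins, $J(B)$
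the set of its individuals, and $k(B)=|J(B)|$. Put
$R_B(b)=\#\{j\notin J(B):b\not>X_j\}$, and use the same formula for $B=\emptyset$.
Fix $b_i=X_{i,j}$ for $(i,j)\in B$, and let $v_B$ be the total mass of
\begin{equation}\label{eq:block}
 p^{k(B)}(1-p)^{R_B(b)}\,
 \id\big\{b_i>X_{i,j}\text{ for all }j\in J(B),\ (i,j)\notin B\big\}\,
 h(b)\,\rho(\rmd p)\,\rmd b_{T\setminus I(B)}.
\end{equation}

All sites are generic and $B_0=\emptyset$, so $\Theta$ is a partition. If a set $B$
has two sites in one margin, then $\lambda_B$ is carried by vectors with a tie. If
$B$ is a block, then $\lambda_B$ has the Lebesgue density
$h_{I(B)}\int p^{k(B)}\rho(\rmd p)$, and the product of this density with
$\kappa_B$ is \eqref{eq:block}. We take $\varrho_\Si$ to be Lebesgue measure on the
samples without ties and obtain the following posterior, in agreement with
\cite[Theorem 11.1]{brueck}.
\begin{enumerate}
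\item A partition $\theta$ of the $dn$ sites into blocks has probability
$\tau(\theta)\propto\prod_{B\in\theta}v_B$.
\item Given $\theta$, each block independently contributes to \eqref{eq:ntr} one
atom $(p,b)$, whose law is proportional to \eqref{eq:block}.
\item The other atoms form an independent PRM with intensity
$(1-p)^{R_\emptyset(b)}\rho(\rmd p)h(b)\rmd b$.
\end{enumerate}

We work with this version of the posterior. The \emph{diagonal} blocks
$B^j=T\times\{j\}$ have $v_{B^j}>0$ whenever $h(X_j)>0$. Hence, by
\eqref{eq:joint} below, the prior predictive law dominates Lebesgue measure on the
samples with $\prod_jh(X_j)>0$. If $P_*$ has a density, every other version
therefore agrees with ours almost surely.

\subsection{The limit of the posterior}

The posterior is consistent along a data sequence if its mass on every weak
neighborhood of $P_*$ tends to one. The law $P_*$ is comonotone if
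$F_1(\xi_1)=\dots=F_d(\xi_d)$ almost surely.

\begin{thm}[Inconsistency of the mNTR prior]\label{thm:ntr}
Let $d\geq2$ and assume Condition \ref{cond}. The following holds along almost
every data sequence.
\begin{enumerate}
\item[$(i)$] Let $\rho$ have infinite mass. Suppose that
$\p(\xi_1\leq c_1,\xi_2>c_2)>0$ whenever $F_1(c_1)>0$ and $F_2(c_2)<1$, as is the
case if the copula of $P_*$ has full support. Then the posterior is not
consistent.
\item[$(ii)$] Let $\rho$ have a density that is asymptotic to $c_0p^{-1-\sigma}$ as
$p\downarrow0$, where $c_0>0$ and $\sigma<1$. Then, for every $x\in\X$ with
$\max_iF_i(x_i)<1$,
\begin{equation}\label{eq:limit}
 S_P(x)\longrightarrow
 \exp\Big(-(1-\sigma)\int_{b\not>x}\frac{P_*(\rmd b)}{1-F(b)}\Big)
 \quad\text{in posterior probability.}
\end{equation}
The limit equals $S_{P_*}(x)$ for all such $x$ if $\sigma=0$ and $P_*$ is
comonotone. In every other case it is already wrong for a univariate margin.
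\end{enumerate}
\end{thm}

\begin{ex}[Gamma random measure and independent components]
Jumps $a=-\log(1-p)$ with intensity $a^{-1}e^{-a}\rmd a$ give $\sigma=0$. Let $P_*$
have independent components, so that it is min-id. The limit of the $i$-th
marginal cumulative hazard at $c$ is
\[
 \int_0^{F_i(c)}\int_{[0,1]^{d-1}}
 \frac{\rmd u_2\cdots\rmd u_d}{1-u_1\cdots u_d}\,\rmd u_1=\mathrm{Li}_d(F_i(c)).
\]
For $d=2$ the limiting marginal survival function stays above
$e^{-\pi^2/6}\approx0.193$, while the true one decreases to zero.
\end{ex}

The proof shows that, although there are superexponentially many partitions, the
posterior explains all but $o(n)$ individuals by a diagonal block. The size of the
atom at $X_j$ is then governed by the $n(1-F(X_j))+o(n)$ individuals who are known
to have escaped it. This set is larger than the risk set of any single margin.

\section{Proofs}\label{sec:proofs}

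For a possibly empty tuple $u=(u_1,\ldots,u_m)$ of points of $\X$ put
$\chi_u(Q)=\prod_jS_Q(u_j)$. The countably many $\chi_u$ with entries in
$\mathbb{Q}\cup\{-\infty\}$ are closed under products, include the constant $1$ and
generate the Borel $\sigma$-algebra of $\PP$. Their integrals therefore determine a
finite measure on $\PP$. For standardized $P$ the function
$\psi(u)=-\log\e\chi_u(P)$ is finite, because $\chi_u(P)\geq S_P(\max_ju_j)^m$. For
a PM prior,
\begin{equation}\label{eq:lk}
 \psi(u)=-\sum_j\log S_{P_0}(u_j)+\int(1-\chi_u)\,\rmd\nu.
\end{equation}

For finite $J\subset T$ and $x\leq x'$ in $\X$, define the difference
$\Delta H=\sum_{J'\subset J}(-1)^{|J'|}H(x'_{J'},x_{T\setminus J'})$. We use two
standard facts on Lebesgue--Stieltjes measures. First, a function $H$ on $\X$ with
$H(-\binfty)=1$ that is right-continuous in every finite set of coordinates is a
survival function if and only if all $\Delta H\geq0$. Second, for finite $T$, a
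positive survival function $H$ is that of some $\minid(\eta)$ if and only if
$\Delta\log H\geq0$ whenever $J\neq\emptyset$; these differences are the
$\eta$-masses of rectangles, see \cite[Chapter 5]{resnick}.

The next lemma is a L\'evy--Khintchine representation in the spirit of \cite{bcr}.

\begin{lem}\label{lem:lk}
A standardized $P$ is a PM prior if and only if for every $x\in\X$ there is a
finite measure $M_x$ on $\PP$ such that
\begin{equation}\label{eq:incr}
 \psi(x,u)-\psi(u)=\int\chi_u\,\rmd M_x\qquad\text{for all }u.
\end{equation}
In this case
$M_x(\rmd Q)=-\log S_{P_0}(x)\,\delta_{\delta_\binfty}(\rmd Q)+(1-S_Q(x))\nu(\rmd Q)$,
so that $(P_0,\nu)$ is unique.
\end{lem}

\begin{proof}
Necessity and the formula for $M_x$ follow from \eqref{eq:lk}. Conversely,
\eqref{eq:incr} gives
\[
 \int\chi_u(Q)\big(1-S_Q(x')\big)M_x(\rmd Q)
 =\psi(x,u)+\psi(x',u)-\psi(u)-\psi(x,x',u).
\]
The right side is symmetric in $(x,x')$. Hence
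$(1-S_Q(x'))M_x(\rmd Q)=(1-S_Q(x))M_{x'}(\rmd Q)$. The measures
$M_x(\rmd Q)/(1-S_Q(x))$ on the sets $\{S_Q(x)<1\}$ thus agree on overlaps.
Countably many of these sets cover $\PP'$, so the measures are restrictions of one
measure $\nu$ on $\PP'$. The same identity shows that $M_x$ vanishes on
$\PP'\cap\{S_Q(x)=1\}$. With $a(x)=M_x(\{\delta_\binfty\})$ we get
$M_x=a(x)\delta_{\delta_\binfty}+(1-S_Q(x))\nu$. In particular \eqref{eq:int} holds
and $a(-\binfty)=0$. Iterating \eqref{eq:incr} yields
\[
 \psi(u)=\sum_ja(u_j)+\int(1-\chi_u)\,\rmd\nu.
\]

It remains to show that $e^{-a}$ is a survival function. Let
$\tilde P=\bigwedge_kQ_k$ have characteristics $(\delta_\binfty,\nu)$. The bounded
processes $S_P$ and $e^{-a}S_{\tilde P}$ have the same mixed moments, hence the same
finite-dimensional laws. So $e^{-a}=\e S_P/\e S_{\tilde P}$ is right-continuous, and
$\Delta(e^{-a}S_{\tilde P})\geq0$ almost surely for each $\Delta$. Take Borel sets
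$A_m\uparrow\PP'$ with $\nu(A_m)<\infty$ and put
$\tilde P_m=\bigwedge_{Q_k\notin A_m}Q_k$. The event that no $Q_k$ lies in $A_m$ has
positive probability and is independent of $\tilde P_m$, and on it
$\tilde P=\tilde P_m$. Therefore $\Delta(e^{-a}S_{\tilde P_m})\geq0$ almost surely.
By \eqref{eq:int}, $S_{\tilde P_m}(x)\to1$ almost surely for every $x$. Thus
$\Delta e^{-a}\geq0$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:class}}

Uniqueness is part of Lemma \ref{lem:lk}.

$(i)$ The function $e^{-\psi}$ is the survival function of $(X_j)_j$. Let $P$ be a
PM prior with min-id $P_0$. By \eqref{eq:lk}, $\psi/m$ belongs to the PM prior built
from $S_{P_0}^{1/m}$ and $\nu/m$. So the sequence is min-id.

Conversely, a min-id sequence with a positive survival function has a unique
exponent measure $\lambda$ on $E^\N\setminus\{\binfty\}$, which satisfies
$\psi(u)=\lambda(y_j\not>u_j\text{ for some }j)$; see \cite{vatan} and
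\cite[Definition 2.2]{brueck}. By uniqueness, $\lambda$ is invariant under
permutations. The measure $\lambda(y_1\not>x,\ (y_2,y_3,\ldots)\in\cdot\,)$ is
finite and exchangeable, so by de Finetti's theorem it equals
$\int Q^{\otimes\N}M_x(\rmd Q)$ for a finite $M_x$. Since
\[
 \psi(x,u)-\psi(u)=\lambda\big(y_1\not>x,\ y_{j+1}>u_j\text{ for all }j\big),
\]
\eqref{eq:incr} holds and $P$ is a PM prior. The same argument applies to the
exchangeable sequence with exponent measure $\lambda/m$, with $M_x/m$ in place of
$M_x$. It shows that $S_{P_0}^{1/m}$ is a survival function.

$(ii)$ One direction is Example \ref{ex:idem}. For the other, note that $S_P>0$
almost surely, so $S_{P_0}>0$ and $S_Q>0$ for $\nu$-almost all $Q$. For a difference
with $J\neq\emptyset$ we have, almost surely,
\[
 0\leq\Delta\log S_P=\Delta\log S_{P_0}+\sum_k\Delta\log S_{Q_k},
\]
and the series converges absolutely. Suppose that $\Delta\log S_Q<-\varepsilon<0$ on
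a set of finite positive $\nu$-measure. The number of $Q_k$ in this set is unbounded
and independent of the other atoms. The right side would then be negative with
positive probability. Hence $\Delta\log S_Q\geq0$ for $\nu$-almost all $Q$. Removing
the atoms in $A_m$, as in the proof of Lemma \ref{lem:lk}, gives
$\Delta\log S_{P_0}\geq0$. By right-continuity it suffices to consider countably
many differences. Thus $P_0=\minid(\alpha)$ and $Q_k=\minid(\eta_k)$, and
$\mu=\alpha+\sum_k\eta_k$ is infinitely divisible. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

Let $N^-$ consist of the non-extremal atoms of $N$, and let $\bar P$ be formed from
$P_0$ and these atoms. The decomposition of $P$ then holds pathwise. The second
claim of $(ii)$ holds because each $Q^{(l)}$ is one of the $Q_k$. Write
$z^{(l)}=(Q^{(l)},y^{(l)})$, and put $Q^{(l)}=\delta_\binfty$ for $l>L$.

\emph{Step 1: the non-extremal atoms for finite $\Si$.} Here $L<\infty$. Fix a list
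$\theta=(B_0,\ldots,B_\ell)$ in which $B_1,\ldots,B_\ell$ are non-empty and ordered
by first sites. For a vector $v$ and points $z_l=(Q_l,y_l)$ put
$w=\min\{v,y_1,\ldots,y_\ell\}$, and let $H_\theta$ be the set of
$(v,z_1,\ldots,z_\ell)$ with $v\in C_{B_0}(w)$ and $y_l\in C_{B_l}(w)$ for all $l$.

Distinct atoms $z_1,\ldots,z_\ell$ of $N$ are a listing of all extremal atoms with
scenario $\theta$ if and only if $(V,z_1,\ldots,z_\ell)\in H_\theta$ and all other
atoms lie in $\PP'\times C_\emptyset(w)$. In that case $W=w$, and this listing is
chosen with probability $1/\theta!$. The multivariate Mecke equation
\cite[Theorem 4.4]{lp} states that, for $\Phi\geq0$,
\[
 \e\sum_{z_1,\ldots,z_\ell\text{ distinct}}
 \Phi\Big(z_1,\ldots,z_\ell,N-\sum_l\delta_{z_l}\Big)
 =\int\e\,\Phi(z_1,\ldots,z_\ell,N)\,\rmd\Lambda^{\otimes\ell}.
\]
Let $e(w)=\exp(-\Lambda(y\notin C_\emptyset(w)))$, and let $N_w$ be a PRM whose
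intensity is the restriction of $\Lambda$ to $\PP'\times C_\emptyset(w)$. We obtain
\begin{equation}\label{eq:mecke}
\begin{split}
 &\e\big[\Phi(V,z^{(1)},\ldots,z^{(\ell)},N^-);\ \Theta=\theta\big]\\
 &\qquad=\frac1{\theta!}\int_{H_\theta}e(w)\,\e\,\Phi(v,z_1,\ldots,z_\ell,N_w)\,
 P_0^g(\rmd v)\prod_{l=1}^\ell\Lambda(\rmd z_l).
\end{split}
\end{equation}
So, given $V$ and the list of extremal atoms, $N^-$ has the law of $N_w$ at $w=W$.
The first marginal of its intensity is $\bar\nu$. This proves $(i)$ for finite
$\Si$.

\emph{Step 2: the extremal atoms for finite $\Si$.} By Fubini's theorem, the set on
which two of $v_s,y_{1,s},\ldots,y_{\ell,s}$ share a value in $\R\setminus D_s$ is
null for $P_0^g\otimes\Lambda^{\otimes\ell}$. Hence $\Theta$ is almost surely
admissible for $W$.

Fix $G\subset\Si$ and a point $a$ of the countable set
$\prod_{s\notin G}(D_s\cup\{\infty\})$. Consider the vectors $w$ with $G(w)=G$ and
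$w_{\Si\setminus G}=a$, and let $\theta$ be admissible for them. The sets
$B_l\cap G$ are disjoint with union $G$. We can thus define a vector $w'$ by
\[
 w'_{B_0\cap G}=v_{B_0\cap G},\qquad w'_{B_l\cap G}=(y_l)_{B_l\cap G},\qquad
 w'_{\Si\setminus G}=a.
\]
The part of $H_\theta$ on which $G(w)=G$ and $w_{\Si\setminus G}=a$ is exactly the
set on which $G(w')=G$, $v\in C_{B_0}(w')$ and $y_l\in C_{B_l}(w')$ for all $l$.
Indeed, $w=w'$ on both sets, because the $B_l$ cover the finite entries of $w'$.
Now disintegrate the $l$-th factor in \eqref{eq:mecke} along $B_l\cap G$. Given
$w'$, each constraint involves one factor only. Therefore, on these vectors $w$,
\begin{equation}\label{eq:joint}
\begin{split}
 &\p\big(W\in\rmd w,\ \Theta=\theta,\ Q^{(l)}\in\rmd Q_l\text{ for }l\leq\ell\big)\\
 &\qquad=\frac{f_\theta(w)}{\theta!}\,\kappa^0_{B_0}(w)
 \prod_{l=1}^\ell\kappa_{B_l}(w,\rmd Q_l)\ e(w)\,\varrho_G(\rmd w_G)\,
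 \delta_a(\rmd w_{\Si\setminus G}).
\end{split}
\end{equation}
The last three factors do not depend on $\theta$. Integrating out the $Q_l$ and
summing over the countably many $\theta$ gives a density of $W$, which is positive
and finite at $W$ almost surely. Bayes' formula now gives $(iii)$ and the
independence in $(ii)$.

\emph{Step 3: infinite $\Si$.} By our ordering, the atoms that hit one of the first
$m$ sites are $z^{(1)},\ldots,z^{(L_m)}$, where $L_m\uparrow L$. Let $N_m^-$ consist
of the other atoms. The $\sigma$-algebras
$\mathcal F_m=\sigma(V,L_m,z^{(1)},\ldots,z^{(L_m)})$ increase, and $W$, $\Theta$ and
all $Q^{(l)}$ are measurable with respect to their limit $\mathcal F_\infty$. Step 1
is unchanged if $v$ and $y$ carry additional unobserved coordinates. So, for
$f\geq0$ vanishing outside a set of finite $\Lambda$-measure,
\[
 \e\Big[e^{-\int f\rmd N_m^-}\ \Big|\ \mathcal F_m\Big]
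 =\exp\Big(-\int_{\PP'\times C_\emptyset(W^m)}(1-e^{-f})\,\rmd\Lambda\Big).
\]
As $m\to\infty$, $N_m^-\downarrow N^-$ and
$C_\emptyset(W^m)\downarrow C_\emptyset(W)$. By Hunt's lemma (bounded convergence
for conditional expectations along a filtration), the identity holds with $N^-$,
$\mathcal F_\infty$ and $W$. This proves $(i)$.

The $\sigma$-algebras $\sigma(W^m)$ and $\mathcal G_m=\sigma(W^m,\Theta^m)$ increase
to $\sigma(W)$ and $\sigma(W,\Theta)$. Martingale convergence gives $(iv)$. By Step
2, for bounded measurable $f_1,\ldots,f_r$,
\[
 \e\Big[\prod_{l\leq r}f_l(Q^{(l)})\ \Big|\ \mathcal G_m\Big]
 =\prod_{l\leq r}\e\big[f_l(Q^{(l)})\mid\mathcal G_m\big]
 \quad\text{on }\{L_m\geq r\}.
\]
Letting $m\to\infty$ gives $(ii)$. \qed

\subsection*{Proof of Corollary \ref{cor:idem}}

By Theorem \ref{thm:main}$(ii)$, each $Q^{(l)}$ equals $\minid(\eta^{(l)})$ for an
exponent measure $\eta^{(l)}$. The first claim follows, since $\wedge$ corresponds
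to the addition of exponent measures.

In \cite{brueck}, the sequence $(X_j)_j$ is the minimum of a PRM on $E^\N$ with
intensity $\lambda_\alpha+\int\minid(\eta)^{\otimes\N}\nu(\rmd\eta)$, where
$\lambda_\alpha$ is carried by sequences with a single term different from
$\binfty$. The factor $S^{(n,l)}$ belongs to the de Finetti measure of the terms
after time $n$ of the $l$-th extremal sequence. This measure is the weak limit of
the empirical measures of that sequence. For almost every sequence under the
intensity, this limit is $\delta_\binfty=\minid(0)$ or some $\minid(\eta)$. Almost
surely the same is true for all atoms of the PRM, including the extremal ones. \qed

\subsection*{Proof of Theorem \ref{thm:converse}}

Fix $x$ and $t$. The function $H_u(c)=e^{-\psi(x^c,u)}=\e[\chi_u(P);X>x^c]$ is
positive, non-increasing and right-continuous, and it tends to $e^{-\psi(x,u)}$ as
$c\to-\infty$. Let $\omega_u$ be the Stieltjes measure of $-\log H_u$ on $\R$. For
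the empty tuple write $H$ and $\omega$. Then $\omega$ is equivalent to
$-\rmd H(c)=\p(X>x,X_t\in\rmd c)$, and $\omega(\{c\})=z(c)$. The density of
$-\rmd H_u$ with respect to $-\rmd H$ is $\e[\chi_u(P)\mid X>x,X_t=c]$. In
particular $\omega_u\ll\omega$.

Let $\phi_z(r)=(e^{zr}-1)/(e^z-1)$ and $\phi_0(r)=r$, so that $\phi_{z(c)}$ is the
generating function of $L'$. For $\omega$-almost every $c$,
\begin{equation}\label{eq:chain}
 \e[\chi_u(P)\mid X>x,X_t=c]=\frac{H_u(c)}{H(c)}\,
 \phi_{z(c)}\Big(\frac{\rmd\omega_u}{\rmd\omega}(c)\Big).
\end{equation}
At a jump of $H$, this follows from
$H_u(c-)-H_u(c)=H_u(c)(e^{\omega_u(\{c\})}-1)$ and the same identity for $H$. Off
the jumps, it is the chain rule $\omega_u(\rmd c)=-\rmd H_u(c)/H_u(c)$.

If the $Q_l$ have law $\Pi_c$, the expectation of $\chi_u$ at the right side of
\eqref{eq:fact} is $(H_u(c)/H(c))\,\phi_{z(c)}(\int\chi_u\rmd\Pi_c)$. Each $\phi_z$
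is strictly increasing, and countably many $\chi_u$ determine a law. By
\eqref{eq:chain}, property \eqref{eq:fact} is therefore equivalent to the existence
of a probability kernel $\Pi$ with
\begin{equation}\label{eq:kernel}
 \omega_u(\rmd c)=\Big(\int\chi_u\,\rmd\Pi_c\Big)\,\omega(\rmd c)
 \qquad\text{for all }u.
\end{equation}
Measurability of $\Pi_c$ in $c$ is automatic, since \eqref{eq:fact} expresses each
$\int\chi_u\rmd\Pi_c$ through measurable functions of $c$.

Let $P$ be a PM prior. By \eqref{eq:lk},
$\omega_u(\rmd c)=\int\chi_u(Q)\,\Omega(\rmd c,\rmd Q)$, where
\[
 \Omega(\rmd c,\rmd Q)=-\rmd\log S_{P_0}(x^c)\,\delta_{\delta_\binfty}(\rmd Q)
 +Q(y>x,\,y_t\in\rmd c)\,\nu(\rmd Q).
\]
Disintegrating $\Omega$ along its first marginal $\omega$ gives \eqref{eq:kernel}.

Conversely, integrating \eqref{eq:kernel} over $(-\infty,c]$ gives
$\psi(x^c,u)-\psi(x,u)=\int\chi_u\rmd M$ with the finite measure
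$M=\int_{(-\infty,c]}\Pi_{c'}\,\omega(\rmd c')$. Every point of $\X$ is reached from
$-\binfty$ by raising finitely many coordinates, one at a time, and
$\psi(-\binfty,u)=\psi(u)$. Adding these increments gives \eqref{eq:incr}, and Lemma
\ref{lem:lk} applies. \qed

\subsection*{Proof of Theorem \ref{thm:ntr}}

For $k\geq1$ and $r\geq0$ let $m_k(r)=\int p^k(1-p)^r\rho(\rmd p)$. This is finite
and positive, and it decreases to $0$ as $r\to\infty$. Call an infinite set
$\mathcal N\subset\N$ \emph{regular} if there are $C,A>0$ such that
\[
 (r+1)^Am_1(r)\leq C(n+1)^Am_1(n)
 \qquad\text{for all integers }0\leq r\leq n,\ n\in\mathcal N.
\]
In case $(i)$, $\sum_{r\geq0}m_1(r)=\rho((0,1))=\infty$. So $(r+1)^2m_1(r)$ is
unbounded, and its record times form a regular set. In case $(ii)$, the
substitution $p=v/r$ gives
\begin{equation}\label{eq:abel}
 m_k(r)\sim c_0\,\Gamma(k-\sigma)\,r^{\sigma-k},\qquad r\to\infty,
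\end{equation}
so $\N$ is regular with $A=1-\sigma$.

Let $F_n$ be the empirical distribution function. As there are no ties,
$R_j:=R_{B^j}(X_j)=n(1-F_n(X_j))$. Put $\hat p_j=m_2(R_j)/m_1(R_j)$ and
$\hat\mu_n=\sum_j\hat p_j\delta_{X_j}$.

\begin{prop}\label{prop:approx}
Assume Condition \ref{cond} and let $\mathcal N$ be regular. Almost surely, for
every $x\in\X$ with $\max_iF_i(x_i)<1$,
\[
 S_P(x)-\exp\big(-\hat\mu_n(b\not>x)\big)\longrightarrow0
\]
in posterior probability along $\mathcal N$. Moreover, there is a constant $C_x$
with $\hat p_j\leq C_x/n$ for all large $n\in\mathcal N$ and all $j$ with
$X_j\not>x$.
\end{prop}

\begin{proof}
The variables $\zeta_j'=\log^-h(X_j)+\sum_i\log\gamma(X_{i,j})$ are i.i.d.\ and
integrable. Fix a data sequence without ties along which $\sup|F_n-F|\to0$ and the
strong law holds for $(\zeta_j'-M)^+$ for every integer $M\geq0$. Almost every
sequence has these properties. Below, $n\in\mathcal N$ is large, so that
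$m_1(n)\leq1$, and probabilities and expectations refer to the posterior. Constants
$C\geq1$ do not depend on $n$ and may change from line to line.

\emph{Step 1: a bound for one partition.} Let $1\leq k\leq d+1$, let $0\leq R<n$ be
an integer, and put $A'=A+d$. Since $p^{k-1}(1-p)^{R/4}\leq C(R+1)^{1-k}$,
regularity gives
\begin{equation}\label{eq:mk}
 m_k(R/2)\leq C(R+1)^{1-k}m_1(\lfloor R/4\rfloor)
 \leq C\,m_1(n)\,n^{1-k}\Big(\frac n{R+1}\Big)^{A'}.
\end{equation}
For $s=(i,j)$ let $r_s=r_{i,j}=\#\{j':X_{i,j'}\geq X_{i,j}\}$. If $s\in B$, then
$b_i=X_{i,j}$ in \eqref{eq:block}, so $R_B(b)+k(B)\geq r_s$ and hence
$R_B(b)+1\geq r_s/d$. Let $\tilde v_B\geq v_B$ be the mass of \eqref{eq:block} with
the exponent $R_B(b)/2$ in place of $R_B(b)$. By \eqref{eq:mk} and Condition
\ref{cond},
\[
 \tilde v_B\leq m_1(n)\,n^{1-k(B)}\prod_{s\in B}C\gamma(X_s)(n/r_s)^{A'},
 \qquad v_{B^j}=m_1(R_j)h(X_j)\geq m_1(n)h(X_j).
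\]
With this $C$, put $\zeta_j=\zeta_j'+\sum_i\log(C(n/r_{i,j})^{A'})\geq0$.

Let $\theta$ be a partition with $L$ blocks and $\tau(\theta)>0$. Let $\theta'$ be
the family of its non-diagonal blocks, which determines $\theta$, and let
$Z=\{j:B^j\notin\theta\}$. Then $|\theta'|-|Z|=L-n$ and $|\theta'|\leq d|Z|$. The
partition into diagonal blocks has probability at most one, so
$\tau(\theta)\leq\prod_{B\in\theta'}v_B/\prod_{j\in Z}v_{B^j}$. Consequently
\begin{equation}\label{eq:one}
 \tau(\theta)\leq\tau(\theta)\prod_{B\in\theta'}\frac{\tilde v_B}{v_B}
 \leq\exp\Big(\sum_{j\in Z}\zeta_j\Big)\,m_1(n)^{L-n}
 \prod_{B\in\theta'}n^{1-k(B)}.
\end{equation}

Let $0<\varepsilon\leq1$ and $|Z|\leq\varepsilon n$. Then
$\sum_{j\in Z}\zeta_j'\leq M\varepsilon n+\sum_{j\leq n}(\zeta_j'-M)^+$ for every
$M$. The ranks in one margin are distinct, so
$\sum_{j\in Z}\log(n/r_{i,j})\leq n\int_0^\varepsilon\log(1/v)\,\rmd v$. Hence there
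are finite numbers $\varphi(\varepsilon)$, with $\varphi(\varepsilon)\to0$ as
$\varepsilon\downarrow0$, such that for all large $n$
\begin{equation}\label{eq:ui}
 \sum_{j\in Z}\zeta_j\leq\varphi(\varepsilon)\,n
 \qquad\text{whenever }|Z|\leq\varepsilon n.
\end{equation}
There are at most $(d+1)^dn^k$ blocks with $k(B)=k$. Put $c_d=d(d+1)^d$. Summing
over all families $\mathcal C$ of distinct blocks, we get for $t>0$
\begin{equation}\label{eq:fam}
 \sum_{\mathcal C}t^{|\mathcal C|}\prod_{B\in\mathcal C}n^{1-k(B)}
 =\prod_B\big(1+tn^{1-k(B)}\big)\leq e^{tc_dn}.
\end{equation}

\emph{Step 2: there are few surplus blocks.} Blocks have at most $d$ sites, so
$L\geq n$. For $\delta>0$, \eqref{eq:one}, \eqref{eq:ui} and \eqref{eq:fam} give
\begin{equation}\label{eq:many}
 \tau\big(L\geq(1+\delta)n\big)\leq
 \big(e^{\varphi(1)+c_d}\,m_1(n)^\delta\big)^n\longrightarrow0.
\end{equation}

\emph{Step 3: almost all blocks are diagonal.} Call a block \emph{full} if it has
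$d$ sites, and write it as $B=\{(i,j_i(B)):i\in T\}$. Let $\tau(\theta)>0$ and
$L<(1+\delta)n$, and let $n_0$ be the number of full blocks of $\theta$. Counting
sites gives $dn\leq n_0+(d-1)L$, so $n-n_0\leq d\delta n$.

For a full block $B\in\theta$, the indicator in \eqref{eq:block} forces
$X_{i,j_i(B)}\geq X_{i,j_1(B)}$ for every $i$. Thus the rank displacement
\[
 \partial_i(B)=r_{i,j_1(B)}-r_{i,j_i(B)}
\]
is non-negative, and it is positive if $j_i(B)\neq j_1(B)$. The maps $j_1$ and $j_i$
are injective on the full blocks of $\theta$, and each misses $n-n_0$ individuals.
So the sums of $r_{i,j_1(B)}$ and of $r_{i,j_i(B)}$ over these blocks both lie
between $n(n+1)/2-n(n-n_0)$ and $n(n+1)/2$. It follows that
\begin{equation}\label{eq:disp}
 \sum_{B\in\theta\text{ full}}\ \sum_{i=1}^d\partial_i(B)\leq dn(n-n_0)
 \leq d^2\delta n^2.
\end{equation}

We encode the family of full blocks in two stages. First, for each $j$, record
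whether $j=j_1(B)$ for a full block $B$ and, if so, the partition of $T$ into the
level sets of $i\mapsto j_i(B)$. There are at most $(d^d+1)^n$ such records, and each
determines
\[
 U=\sum_{B\in\theta\text{ full}}\big(k(B)-1\big).
\]
Second, for each full block and each of its level sets not containing $1$, record
$\partial_i(B)$ for the least $i$ in the level set. This determines $j_i(B)$, and so
the two records determine all full blocks. By \eqref{eq:disp}, the second record
consists of $U$ positive integers with sum at most $d^2\delta n^2$. It has at most
$\binom{\lfloor d^2\delta n^2\rfloor}{U}\leq(ed^2\delta n^2/U)^U$ possible values.

The full blocks contribute $n^{-U}$ to the last product in \eqref{eq:one}. The other
blocks are summed over by \eqref{eq:fam} with $t=1$. If $ed^2\delta<\varepsilon$, we
obtain
\[
 \tau\big(L<(1+\delta)n,\ U\geq\varepsilon n\big)\leq
 \Big(e^{\varphi(1)+c_d}\,(d^d+1)\,(ed^2\delta/\varepsilon)^\varepsilon\Big)^n.
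\]
Given $\varepsilon$, choose $\delta$ so small that this tends to $0$. At least
$n_0-U$ blocks are diagonal, so $|Z|\leq d\delta n+U\leq\varepsilon n+U$. Together
with \eqref{eq:many}, and since $\varepsilon$ was arbitrary, this shows
\begin{equation}\label{eq:diag}
 \tau(|Z|>\varepsilon n)\longrightarrow0\qquad\text{for every }\varepsilon>0.
\end{equation}

\emph{Step 4: the sizes of the atoms.} Fix $x$ and $0<\beta<1-\max_iF_i(x_i)$. If
$b\not>x$, then $b_i\leq x_i$ for some $i$, and
$R_B(b)\geq\#\{j:X_{i,j}>x_i\}-d\geq\beta n$. This holds for all blocks and for
$B=\emptyset$. By \eqref{eq:ntr}, $S_P(x)$ is the product of $1-p$ over the atoms
with $b\not>x$. These atoms are of three kinds.

For the atoms of the remaining PRM, the sum of the $p$ has mean at most
$m_1(\beta n)\int_{b\not>x}h(b)\rmd b$, which tends to $0$.

Let $\Sigma$ be the corresponding sum for the non-diagonal blocks. For $b\not>x$ we
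have $e^{\beta np/2}\leq(1-p)^{-R_B(b)/2}$. Hence
$\e[e^{\beta n\Sigma/2}\mid\theta]\leq\prod_{B\in\theta'}\tilde v_B/v_B$. If
$|Z|\leq\varepsilon n$, then $|\theta'|\leq d\varepsilon n$. So \eqref{eq:one},
\eqref{eq:ui} and \eqref{eq:fam} with $t=\varepsilon$ give
\[
 \e\big[e^{\beta n\Sigma/2};\ |Z|\leq\varepsilon n\big]\leq
 \exp\Big(n\big(\varphi(\varepsilon)+d\varepsilon\log(1/\varepsilon)
 +c_d\varepsilon\big)\Big).
\]
The coefficient of $n$ tends to $0$ with $\varepsilon$. Markov's inequality and
\eqref{eq:diag} yield $\Sigma\to0$ in probability.

Finally, given $\theta$, the diagonal blocks $B^j$ with $X_j\not>x$ contribute
independent sizes $p_j$. By \eqref{eq:mk} and $m_1(R_j)\geq m_1(n)$,
\[
 \e[p_j\mid\theta]=\hat p_j\leq\frac{C_x}n,\qquad
 \e[p_j^2\mid\theta]=\frac{m_3(R_j)}{m_1(R_j)}\leq\frac{C_x}{n^2}.
\]
The conditional mean of $\sum p_j$ thus differs from $\hat\mu_n(b\not>x)$ by at most
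$C_x|Z|/n$. Its conditional variance and the conditional mean of $\sum p_j^2$ are at
most $C_x/n$. The claim now follows from \eqref{eq:diag} and the inequality
$|\prod(1-p_j)-e^{-\sum p_j}|\leq\sum p_j^2$.
\end{proof}

We now prove the theorem along a data sequence as in the preceding proof.

$(i)$ Suppose that the posterior is consistent. The sets $\{y>x\}$ are
$P_*$-continuity sets. By Proposition \ref{prop:approx},
$\hat\mu_n(b\not>x)\to-\log S_{P_*}(x)$ along a regular set, for all $x$ with
$\max_iF_i(x_i)<1$, and these limits are at most $C_x$. Fix $c_1$ with
$0<F_1(c_1)<1$, and let $C$ be the constant $C_x$ for
$x=(c_1,-\infty,\ldots,-\infty)$. Let $F_2(c_2)<1$ and put
$q=\p(\xi_1\leq c_1\mid\xi_2>c_2)>0$. Subtracting the limits at
$(c_1,c_2,-\infty,\ldots)$ and $(-\infty,c_2,-\infty,\ldots)$ gives
\[
 q\leq-\log(1-q)=\lim\hat\mu_n(b_1\leq c_1,\,b_2>c_2)
 \leq C\,\p(\xi_1\leq c_1,\xi_2>c_2)=Cq\big(1-F_2(c_2)\big).
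\]
This is false when $F_2(c_2)$ is close enough to $1$.

$(ii)$ By \eqref{eq:abel}, $m_2(r)/m_1(r)\sim(1-\sigma)/r$. Hence
$n\hat p_j=(1-\sigma)/(1-F(X_j))+o(1)$, uniformly over the $j$ with $X_j\not>x$. The
function $b\mapsto\id\{b\not>x\}/(1-F(b))$ is bounded and $P_*$-almost everywhere
continuous, and the empirical measures converge weakly to $P_*$. So
\eqref{eq:limit} follows from Proposition \ref{prop:approx} with $\mathcal N=\N$.

Suppose that the limit is correct for all univariate margins. Then, for all $i$ and
all $c$ with $F_i(c)<1$,
\[
 (1-\sigma)\,\e\,\frac{\id\{\xi_i\leq c\}}{1-F(\xi)}=-\log\big(1-F_i(c)\big)
 =\e\,\frac{\id\{\xi_i\leq c\}}{1-F_i(\xi_i)}.
\]
Recall that $0\leq F(\xi)\leq F_i(\xi_i)$. Dividing by $F_i(c)$ and letting
$F_i(c)\downarrow0$ gives $\sigma=0$. The equality then forces $F(\xi)=F_i(\xi_i)$
almost surely for every $i$, so $P_*$ is comonotone.

Conversely, let $P_*$ be comonotone. Then $F(\xi)=F_1(\xi_1)$ is uniform on $(0,1)$,
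and $\{\xi\not>x\}=\{F(\xi)\leq\max_iF_i(x_i)\}$ almost surely. The integral in
\eqref{eq:limit} equals $-\log(1-\max_iF_i(x_i))=-\log S_{P_*}(x)$. \qed

\section{Discussion and outlook}\label{sec:disc}

Theorems \ref{thm:main} and \ref{thm:converse} show that the factorized posterior of
NTR and IDEM priors comes from the Poisson structure of the risks, and that for
standardized priors it requires this structure. Neither continuity nor min-infinite
divisibility of the sampling law plays a role. Two limitations should be noted. For
infinitely many sites, the posterior is obtained as a limit of explicit formulas and
not in closed form. For $|T|\geq2$, the converse uses observations in which some
coordinates are censored, and we do not claim it for complete observations alone.

Theorem \ref{thm:ntr} shows that a tractable posterior is no safeguard in several
dimensions. Under Condition \ref{cond}, no homogeneous jump intensity of infinite
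mass makes the mNTR prior consistent at a law whose copula has full support. The
proof does not cover smoothed IDEM priors, in which one atom can explain many
distinct values of the same margin. Which of these priors are consistent for
dependent components remains to be determined.

\end{document}
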